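\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{corollary}
\declaretheorem{lemma}
\declaretheorem[style=definition]{definition}
\declaretheorem[style=definition]{example}
\declaretheorem[style=remark]{remark}

\newcommand{\Lace}{\textsc{Lace}}
\newcommand{\Lacep}{\textsc{Lace}$^{+}$}
\newcommand{\EqO}{\mathsf{EqO}}
\newcommand{\EqV}{\mathsf{EqV}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{Computing Global and Local Merges in Submodular-Width Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

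\begin{document}
\maketitle

\begin{abstract}
In the \Lacep{} framework for collective entity resolution, rules merge objects
globally and values locally, and each merge may trigger further ones. Applying a
fixed set of rules exhaustively is known to take polynomial time. We show that
time $\Ot(N^{w})$ suffices, where $N$ counts the facts and the explicitly given
pairs of similar values, and $w$ is the largest submodular width of a rule body
after an expansion that accounts for local merges. This is the bound that the
PANDA algorithm gives for testing \emph{once} whether an expanded body has a
match. It also holds when facts arrive online, and it covers the chase of any
fixed set of equality-generating dependencies. For keys, we show that $w$ is
$1$, $3/2$, $5/3$, $9/5$ or $2$, depending on which attributes are merged
locally, and we match each exponent above $1$ by an unconditional lower bound
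for monotone circuits.
\end{abstract}

\section{Introduction}

Entity resolution (ER) determines which constants of a database describe the
same real-world entity. In its collective form the task is recursive, since
identifying two authors may provide the evidence for identifying two papers, and
conversely. The \Lace{} framework of \citet{lace} expresses such dependencies by
hard and soft rules whose merges are \emph{global}: they affect every occurrence
of an object. Its extension \Lacep{} \citep{lacep} adds \emph{local} merges of
individual cells. As in Swoosh \citep{swoosh}, merged cells pool their values,
and two cells join if their sets of values intersect.

The basic computation in these frameworks is the \emph{closure} of a database
under a set of rules. Every solution contains the closure under the hard rules
and is contained in the closure under all rules. The ASPEN system
\citep{aspen}, since extended to local merges \citep{aspenp}, uses bounds of
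this kind to approximate the certain and possible merges. When all merges are
global, computing the closure amounts to the classical chase of
equality-generating dependencies (EGDs).

\citet{lacep} proved that local merges leave the complexity classes of the
reasoning tasks unchanged. Whether ER scales, however, depends on the degree of
the polynomial, and above all on whether comparing all pairs can be avoided.
Near-linear time is classical for functional dependencies and congruence closure
\citep{dst}. For general rules, the logic programs of \citet{lace,lacep} store
merges as pairs, so a single large class already takes quadratic space.
Rewriting facts to class representatives \citep{motik,egglog} avoids storing the
pairs, but still enumerates the matches of the rule bodies, of which even a key
can have quadratically many. By contrast, testing whether one conjunctive query
$q$ has a match in one static database takes time $\Ot(N^{\subw(q)})$, where
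$\subw$ is the submodular width \citep{marx,panda17,panda25}. To our knowledge,
no bound of this kind has been published for the closure, even for EGDs.

Our main contribution is an algorithm that computes the \emph{entire closure}
within this bound, for every fixed set of rules, provided that the pairs of
similar values are part of the input (Theorem~\ref{th:main}). Neither the
recursion nor the number of proposed pairs affects the exponent. Local merges do
affect it, because the width must be measured on an expansion of the rule
bodies. We show that this expansion reflects a real cost
(Proposition~\ref{pr:converse}), and we determine its width for all keys
(Theorem~\ref{th:keys}). A key on attributes that are never merged locally has
width~$1$, whereas three locally merged attributes give width~$2$. The exponents
for keys are matched by reductions from clique detection and by unconditional
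lower bounds for monotone circuits. For specifications whose constraints have no
inequalities, we also obtain explicit exponents for the existence and
recognition of solutions (Theorem~\ref{th:tasks}).

The closest algorithmic work is that of \citet{akos}, who maintain join queries
under insertions within the fractional hypertree width. That width can exceed
the submodular width, and it equals $2$ for all expanded rules of our running
example. We build on the proof-sequence and reset arguments of PANDA
\citep{panda25}, on the per-tuple weights of PANDAExpress \citep{express}, and
on the smaller-half technique of \citet{dst}. See \citet{jaguar} for another
static algorithm, and \citet{ij} for intersection joins over intervals.

\section{Preliminaries}

\noindent\textbf{Databases}\quad
We follow \citet{lacep}. Constants are \emph{objects}, \emph{values}, or
\emph{tuple identifiers (tids)}. A database $D$ is a finite set of facts
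$R(t,c_1,\dots,c_k)$ with pairwise distinct tids $t$, and the schema declares
each position $i\geq 1$ of $R$ to hold either objects or values. We write $t[i]$
for $c_i$, and call $\tup{t,i}$ a \emph{cell} if $i$ is a value position. Each
\emph{similarity predicate} $\approx$ is given as a list of pairs of values. The
input size $N$ is the number of facts plus the number of listed pairs.

\smallskip
\noindent\textbf{Specifications}\quad
A \emph{body} $q$ is a conjunction of relational atoms and similarity atoms
$u\approx v$. Every variable has one type and occurs in a relational atom. We
take bodies to be constant-free.\footnote{An occurrence of an object or value
$a$ can be replaced by a fresh variable, bound by an atom over a new relation
whose only fact contains $a$.} A \emph{rule for objects} has the form
$q\rightarrow\EqO(x,y)$, with $x,y$ object variables of $q$. A \emph{rule for
values} has the form $q\rightarrow\EqV(\tup{x_t,i},\tup{y_t,j})$, where
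$x_t,y_t$ each occur once in $q$, as the tid of an atom, and $i,j$ are value
positions of these atoms. Rules are \emph{hard} ($\Rightarrow$) or \emph{soft}
($\dashrightarrow$). A \emph{specification} $\Sigma$ consists of finitely many
rules and denial constraints $q\rightarrow\bot$. The constraints considered in
this paper have no inequality atoms.

\smallskip
\noindent\textbf{Solutions}\quad
A \emph{state} $S=\tup{E,V}$ consists of equivalence relations on the objects
and on the cells of $D$. It assigns a set to each position $i$ of each fact $t$:
the set $\{t\}$ if $i=0$, the $E$-class of $t[i]$ at an object position, and
$\{t'[j]\mid(\tup{t,i},\tup{t',j})\in V\}$ at a value position. Consider a map
from the relational atoms of $q$ to facts over the same relations, and let
$H(z)$ be the intersection of the sets at the occurrences of $z$. The map is a
\emph{match} if every $H(z)$ is non-empty and, for each atom $u\approx v$, some
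member of $H(u)$ is similar to some member of $H(v)$. A match of a rule for
objects \emph{proposes} the pairs in $H(x)\times H(y)$. A match of a rule for
values proposes the pair of cells named by its head.

A state \emph{satisfies} a rule if it contains all proposed pairs, and a
constraint if the body has no match. A \emph{candidate solution} is obtained
from the trivial state by repeatedly adding a pair proposed in the current state
and closing under equivalence. It is a \emph{solution} if it satisfies the hard
rules and the constraints. Matches persist when the state grows. Hence applying
a set $\Gamma$ of rules exhaustively, whether they are hard or soft, yields the
least state satisfying $\Gamma$. This is the \emph{closure} $\cl(D,\Gamma)$.

\smallskip
\noindent\textbf{Dependencies}\quad
An \emph{instance} $I$ is a finite set of untyped facts, over which conjunctive
queries (CQs) are evaluated by homomorphisms as usual. An \emph{EGD}
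$q\rightarrow x=y$ holds in $I$ if every homomorphism from $q$ to $I$ agrees on
$x$ and $y$. The quotient $I/{\sim}$ replaces constants by their classes under
$\sim$. The closure of $I$ under a set of EGDs is the least equivalence relation
whose quotient satisfies them.

\smallskip
\noindent\textbf{Submodular Width}\quad
Let $q$ be a CQ with variable set $U$. Its \emph{edges} are the variable sets of
its atoms, which we assume non-empty. A \emph{tree decomposition} is a tree
whose nodes carry non-empty \emph{bags} $B\subseteq U$, such that every edge
lies in a bag and the nodes containing any given variable are connected. A
\emph{polymatroid} is a monotone submodular function $h$ on the subsets of $U$
with $h(\emptyset)=0$. The \emph{submodular width} \citep{marx} is
\[
\subw(q)=\max_h\ \min_T\ \max_{B\text{ bag of }T}h(B),
\]
where $T$ ranges over tree decompositions and $h$ over polymatroids with
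$h(e)\leq 1$ for all edges $e$. Head variables play no special role here. We
have $\subw(q)\geq 1$, with equality for acyclic queries.

\smallskip
\noindent\textbf{Model of Computation}\quad
We study data complexity on a RAM with words of $O(\log N)$ bits. States are
represented as partitions, so they have size $O(N)$. Dictionaries are balanced
search trees. The notation $\Ot$ hides a power of $\log N$ that depends on the
specification.

\section{Width of \Lacep{} Specifications}

In this section we translate rules into EGDs and use the translation to define
their width.

\subsection{Expansion of Rules}

Fix a specification. A value position is \emph{mutable} if the head of some rule
refers to it, and \emph{fixed} otherwise. A state is \emph{admissible} if each
cell at a fixed position is alone in its class. All candidate solutions are
admissible. A value variable of a body is \emph{floating} if all of its
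occurrences in relational atoms are at mutable positions.

\begin{definition}
The \emph{expansion} $q^*$ of a body $q$ is the CQ obtained as follows.
\begin{enumerate}
\item Each occurrence of a variable $z$ at a mutable position is replaced by a
fresh \emph{cell variable}. Let $C(z)$ be the set of cell variables introduced
for $z$.
\item If $z$ is floating and occurs in similarity atoms, each of these
occurrences is replaced by a fresh variable, called a \emph{witness} of $z$.
Every other value variable is its own only witness.
\item An atom $\Val(c,z')$ is added for each $c\in C(z)$ and each witness $z'$
of $z$.
\end{enumerate}
A rule $\rho$ with body $q$ becomes an EGD $\rho^*$ with body $q^*$, which
equates the two object variables or the two cell variables named by the head.
The instance $D^*$ is obtained from $D$ by replacing the value in each mutable
cell $\tup{t,i}$ by the cell itself, and adding the facts
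$\Val(\tup{t,i},t[i])$ and the listed similar pairs.
\end{definition}

For an admissible state $S=\tup{E,V}$, let $\sim_S$ be the equivalence relation
on the constants of $D^*$ that is $E$ on objects, $V$ on mutable cells, and the
identity elsewhere.

\begin{restatable}{proposition}{Expansion}\label{pr:exp}
Let $S$ be admissible. A body $q$ has a match in $S$ iff $q^*$ has a
homomorphism to $D^*/{\sim_S}$. A rule $\rho$ proposes a pair from the classes
$A$ and $B$ iff such a homomorphism for its body sends the head variables of
$\rho^*$ to $A$ and $B$. Consequently, $\sim_{\cl(D,\Gamma)}$ is the closure of
$D^*$ under $\{\rho^*\mid\rho\in\Gamma\}$.
\end{restatable}

\subsection{Width of Rules}

\begin{definition}
The \emph{width} of a rule or constraint with body $q$ is $\subw(q^*)$. The
width $w(\Gamma)$ of a set $\Gamma$ of rules and constraints is the largest
width of a member, and $w(\emptyset)=1$.
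\end{definition}

\begin{example}\label{ex:run}
The running example of \citet{lacep} has relations
$\mathrm{Author}(\mathit{tid},\mathit{aid},\mathit{name},\mathit{inst})$ and
$\mathrm{Wrote}(\mathit{tid},\mathit{aid},\mathit{pid})$, which we abbreviate
to $A$ and $W$, and the rules
\begin{align*}
&A(t,x,n,i)\wedge A(t',y,n,i)\Rightarrow\EqO(x,y),\\
&A(t,a,n,i)\wedge A(t',a,n',i')\wedge n\approx n'
  \Rightarrow\EqV(\tup{t,2},\tup{t',2}),\\
&A(t,x,n,i)\wedge A(t',y,n',i')\wedge n\approx n'\wedge W(s,x,p)\wedge W(s',y,p)
  \dashrightarrow\EqO(x,y).
\end{align*}
Only the name position is mutable. The first body is acyclic, but its expansion
\[
A(t,x,c,i)\wedge A(t',y,d,i)\wedge\Val(c,n)\wedge\Val(d,n)
\]
contains the cycle $i,c,n,d$. Apart from variables that occur only once, the
three expansions are cycles of length $4$, $5$ and $7$. Their widths are at most
$3/2$, $5/3$ and $7/4$ (Lemma~\ref{le:cycle} in the appendix).
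\end{example}

Such cycles cannot be avoided by a better translation. Let $L$ be a new relation
with two value positions. The \emph{link rule} for a value position $i$ of $R$
is
\[
R(t,u_1,\dots,u_k)\wedge L(t',u_i,v)\Rightarrow\EqV(\tup{t,i},\tup{t',2}).
\]
It adds to a cell the variants of its value that are listed in $L$. The
expansion of a link rule is acyclic when the first position of $L$ is fixed, so
link rules by themselves have width $1$. Yet they make a body as hard as its
expansion.

\begin{restatable}{proposition}{Converse}\label{pr:converse}
Let $q$ be a body in which no relation symbol, similarity predicate or tid
variable is repeated. Let $\Sigma$ consist of $q\rightarrow\bot$ and the link
rules for any chosen value positions of the relations in $q$. Let $p$ be $q^*$
with a separate relation symbol for each atom. Then deciding whether $p$ has a
homomorphism to a given instance of size $N$ reduces, in time $\Ot(N)$, to
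deciding whether an input of size $O(N)$ has no solution for $\Sigma$.
\end{restatable}

\section{Computational Aspects}

We can now state the main result. All proofs are in the appendix.

\begin{restatable}{theorem}{Main}\label{th:main}
For every fixed set $\Gamma$ of \Lacep{} rules, $\cl(D,\Gamma)$ can be computed
deterministically in time $\Ot(N^{w(\Gamma)})$. For every fixed set of EGDs
whose bodies have submodular width at most $w$, the closure of an instance with
$N$ facts can be computed deterministically in time $\Ot(N^{w})$. Both bounds
also hold for the total time when the input arrives one fact or similar pair at
a time and the closure is updated after each arrival.
\end{restatable}

In Example~\ref{ex:run}, the closure under the hard rules therefore takes time
$\Ot(N^{5/3})$, and the closure under all three rules takes time
$\Ot(N^{7/4})$. Either may contain $\Omega(N^2)$ pairs.

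The algorithm has three parts. First, when two classes are merged, we insert
renamed copies of the facts that mention the smaller class, and we keep the
outdated copies. The recursion thus becomes a stream of $O(N\log N)$ insertions.
The stream is not known in advance, since it depends on the merges found.

Second, we cover the matches of each body by tree decompositions with small bag
relations, and maintain this cover along the stream. PANDA builds such a cover
from degrees, which change under insertions. We use \emph{arrival ranks}
instead: the $j$th tuple to arrive with a given projection is charged about
$\log j$. This charge is final, so nothing ever has to be rebalanced.

Third, we read off the merges without listing the proposed pairs. For the EGD
$R(x,z)\wedge S(z,y)\rightarrow x=y$, it is enough to connect $x$ and $y$ to an
auxiliary vertex for $z$ once $z$ has a neighbour on both sides. The same idea
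works along a path in any tree decomposition, which is why the head variables
need not share a bag.

Up to logarithmic factors, the second part also improves the exponent of
\citet[Theorem~4.1]{akos} from the fractional hypertree width to the submodular
width.

\begin{restatable}{corollary}{Ivm}\label{co:ivm}
For every fixed CQ $q$, a stream of $N$ insertions into an initially empty
instance can be processed in total time $\Ot(N^{\subw(q)})$ so that, after each
insertion, the homomorphisms from $q$ can be enumerated with polylogarithmic
delay.
\end{restatable}

We next consider two problems that \citet{lacep} showed to be P-complete for
constraints without inequalities. \textsc{Existence} asks whether there is a
solution, and \textsc{Rec} asks whether a given state is one. For a soft rule
$\rho$, let $q^\circ_\rho$ be the body of $\rho^*$ with one fresh variable
appended to every atom that contains a head variable.

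\begin{restatable}{theorem}{Tasks}\label{th:tasks}
Let $\Sigma$ have hard rules $\Gamma_h$, arbitrary soft rules, and
inequality-free constraints $\Delta$, and put $w=w(\Gamma_h\cup\Delta)$. Then
\textsc{Existence} can be decided, and the least solution computed if there is
one, in time $\Ot(N^{w})$. \textsc{Rec} can be decided in time $\Ot(N^{w'})$,
where $w'$ is the maximum of $w$ and the numbers $\subw(q^\circ_\rho)$ for the
soft rules $\rho$.
\end{restatable}

Finally, we determine the effect of local merges on \emph{keys}, that is, on the
rules
\[
\kappa_{g,k}\colon\quad
R(t,x,o_1,\dots,o_g,z_1,\dots,z_k)\wedge R(t',y,o_1,\dots,o_g,z_1,\dots,z_k)
\Rightarrow\EqO(x,y),
\]
where the $o_j$ are at object positions or fixed value positions and the $z_i$
are at mutable positions. The first rule of Example~\ref{ex:run} is of the form
$\kappa_{1,1}$. Let $\Gamma_{g,k}$ consist of $\kappa_{g,k}$ and the link rules
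for its $k$ mutable positions. Several standard hypotheses of fine-grained
complexity have recently been refuted \citep{avw,fischer}, so we give our lower
bounds in forms that assume none.

\begin{restatable}{theorem}{Keys}\label{th:keys}
The width $e$ of $\kappa_{g,k}$, and of $\Gamma_{g,k}$, is given by
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $k=0$ & $k=1$ & $k=2$ & $k\geq 3$\\
\midrule
$g=0$ & $1$ & $1$ & $5/3$ & $2$\\
$g\geq 1$ & $1$ & $3/2$ & $9/5$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
If $e>1$, there are integers $r,s$ with $3\leq r\leq 9$ and $r/s=e$ such that:
\begin{enumerate}
\item Detecting an $r$-clique in a graph with $n$ vertices reduces in time
$O(n^s)$ to deciding whether $\cl(D,\Gamma_{g,k})$ merges two given objects.
\item There are arbitrarily large databases $D$ with two distinguished objects
for which the following holds. Every monotone circuit that has one input per
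fact of $D$, and decides for all $D'\subseteq D$ whether $\cl(D',\Gamma_{g,k})$
merges these objects, has size $\Omega(N^{e}/\log^{r}N)$.
\end{enumerate}
\end{restatable}

By the first point, a polynomial improvement of Theorem~\ref{th:main} for one of
these rule sets would detect $r$-cliques polynomially faster than exhaustive
search. Fast matrix multiplication does achieve this for cliques, and it can
beat the submodular width for static queries \citep{omega}. We therefore do not
claim optimality among all algorithms, and we leave open how far algebraic
methods extend to closures. Our bounds also do not cover constraints with
inequalities, or the NP-hard tasks that involve choosing among soft merges.

\appendix

\section{Proofs for Section 3}

\Expansion*

\begin{proof}
Tids are never merged, so the facts of $D$ correspond bijectively to the facts
of $D^*/{\sim_S}$ over the original relations. Moreover, the quotient contains
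$\Val(A,v)$ iff $v$ belongs to the set that $S$ assigns to the cells of the
class $A$.

Fix a map from the relational atoms of $q$ to facts. It determines the image of
every cell variable. We compare the conditions on each variable $z$ of $q$.
\begin{itemize}
\item If $z$ is a tid or object variable, the sets at its occurrences are
classes of $\sim_S$. They intersect iff they coincide, which is what a
homomorphism requires.
\item If $z$ is a value variable that is not floating, one of its sets is a
singleton $\{v\}$ at a fixed position. Then $H(z)\neq\emptyset$ iff all fixed
occurrences hold $v$ and $\Val(c,v)$ holds for every $c\in C(z)$. In that case
$H(z)=\{v\}$.
\item If $z$ is floating, the $\Val$ atoms allow each witness of $z$,
independently of the others, to take exactly the values in $H(z)$. There is at
least one witness, and each occurrence of $z$ in a similarity atom has its own.
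\end{itemize}
Thus the map is a match iff it is induced by a homomorphism from $q^*$. The
images of the head variables are the classes of the proposed pair. This proves
the first two claims. It follows that applications of $\Gamma$ and of its
expansion merge the same classes, step by step, which gives the third.
\end{proof}

\Converse*

\begin{proof}
View the given instance as providing, for each atom $\pi$ of $p$, a set $I_\pi$
of assignments to the variables of $\pi$. For each atom $\Val(c,z')$, delete
from the relational atom containing $c$ all assignments whose $c$-value does not
occur in $I_{\Val(c,z')}$. This does not change the answer.

For an assignment $b$ and a variable $u$, write $u^b$ for the tagged constant
$(u,b(u))$. We call $c^b$ a \emph{name} if $c$ is a cell variable. For each atom
$\pi$ and each $b\in I_\pi$ we create, with fresh tids,
\begin{itemize}
\item the fact $R(t,u_1^b,\dots,u_k^b)$ if $\pi=R(u_0,u_1,\dots,u_k)$ comes from
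a relational atom of $q$;
\item the fact $L(t,c^b,z'^{\,b})$ if $\pi=\Val(c,z')$;
\item the similar pair $u^b\approx v^b$ if $\pi$ is $u\approx v$.
\end{itemize}
The first position of $L$ holds only names, and the second holds no names. So in
the closure under the link rules, a cell with the name $(c,a)$ has the set
\begin{equation}\label{eq:sets}
\{(c,a)\}\cup\{(z',v)\mid \Val(c,z')\text{ is an atom and }
(a,v)\in I_{\Val(c,z')}\}.
\end{equation}
This closure is the only candidate solution that satisfies the hard rules. Hence
there is no solution iff $q$ has a match in it.

By \eqref{eq:sets}, a homomorphism from $p$ gives a match. Conversely, a match
selects an assignment for each relational atom. These assignments agree on
object variables and at fixed positions, and they share no tid or cell
variables. It remains to satisfy the $\Val$ and similarity atoms of $p$.

If $z$ is not floating, then $H(z)=\{(z,v)\}$ for the value $v$ already
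selected, and \eqref{eq:sets} gives its $\Val$ atoms. Each similarity predicate
lists only the pairs of its own atom. So the members of the sets $H(\cdot)$ that
satisfy this atom carry the tags of its two witnesses, and they provide values
satisfying both the atom and the $\Val$ atoms of these witnesses. Finally, let
$z$ be floating and occur in no similarity atom. If $|C(z)|\geq 2$, then $H(z)$
contains no name, because different cell variables have different names, so it
contains a suitable $(z,v)$. If $|C(z)|=1$, a suitable $v$ exists by the initial
deletion step.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}

We first establish three lemmas about a single CQ $q$ with variable set $U$ and
$\subw(q)\leq w$. The query is evaluated over an instance $J$ that starts empty
and receives at most $M\geq 2$ facts, one at a time. The bound $M$ is known. All
procedures are deterministic, so an insertion may depend on earlier outputs. Put
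\[
m=\lceil\log_2 M\rceil,\qquad K=\lfloor wm\rfloor .
\]
Then $m\leq K$ and $2^K\leq(2M)^w$.

For $X\subsetneq Y\subseteq U$, a \emph{table of type $(Y|X)$} is a growing set
of \emph{entries} $(b,k)$, where $b$ is an assignment on $Y$ and
$k\in\{0,\dots,K\}$ is its \emph{cost}. The table is \emph{plain} if
$X=\emptyset$. It is \emph{$\lambda$-sparse} if, for every assignment $a$ on $X$
and every $k$, it has at most $\lambda 2^k$ entries $(b,k)$ with $b|_X=a$.
Entries are never removed, and repeated entries are ignored. Tables are built in
three ways.

\begin{description}
\item[Input.] An atom with variable set $e$ has a table of type $(e|\emptyset)$.
It contains $(b,m)$ for every assignment $b$ that maps the atom into $J$.

\item[Split.] A table of type $(Y|\emptyset)$ and a set $X\subsetneq Y$ give a
\emph{rank table} of type $(Y|X)$ and, if $X\neq\emptyset$, a \emph{projection
table} of type $(X|\emptyset)$. Suppose that $(b,k)$ arrives as the $j$th entry
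with cost $k$ and restriction $b|_X$, and let
$r=\min(k,\lfloor\log_2 j\rfloor)$. We add $(b,r)$ to the rank table and
$(b|_X,k-r)$ to the projection table.

\item[Join.] Tables of types $(W|\emptyset)$ and $(Y|X)$ with $X\subseteq W$
give a table of type $(W\cup Y|\emptyset)$. It contains $(b\cup b',k+k')$ for
all entries $(b,k)$ of the first and $(b',k')$ of the second such that $b$ and
$b'$ agree on $W\cap Y$ and $k+k'\leq K$.
\end{description}
Input tables have \emph{depth} $0$, and any other table has depth one more than
the largest depth of its arguments. For fixed $q$ and $d$, the number of tables
of depth at most $d$ is constant.

\begin{lemma}\label{le:tables}
For every fixed $d$, all tables of depth at most $d$ can be maintained in total
time $\Ot(M^w)$. In particular, they have $\Ot(M^w)$ entries.
\end{lemma}

\begin{proof}
Input tables are $1$-sparse, since $M\leq 2^m$. We show that an operation on
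$\lambda$-sparse tables, with $\lambda\geq 1$, produces
$(K+1)\lambda^2$-sparse tables.

For a rank table, fix a restriction $a$ and a cost $r$. Each original cost $k>r$
contributes at most $2^r$ entries, namely those with $2^r\leq j<2^{r+1}$. The
original cost $k=r$ contributes at most $\lambda2^r$. The total is at most
$(K+\lambda)2^r$.

For a projection table, fix a cost $s$. An entry $(a,s)$ arises from the
original cost $k$ only if at least $2^{k-s}$ entries of cost $k$ restrict to
$a$. There are at most $\lambda2^k/2^{k-s}=\lambda2^s$ such $a$, and at most
$K+1$ choices of $k$.

For a join, fix a cost $s$. An entry of cost $k$ in the first table determines
an assignment on $X$, so it has at most $\lambda2^{s-k}$ partners of cost $s-k$.
Hence at most $(K+1)\lambda^22^s$ \emph{pairs} of entries produce the cost $s$.

By induction, all tables of depth at most $d$ are $\lambda$-sparse for
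$\lambda=(K+1)^{2^d-1}$, which is polylogarithmic in $M$. A plain table thus has
at most $\lambda2^{K+1}$ entries. Any other table is a rank table, and has no
more entries than its plain argument.

A split needs one counter update per entry. For a join, we index both arguments
by cost and by restriction to $W\cap Y$. A new entry finds its partners with at
most $K+1$ lookups, and only pairs of total cost at most $K$ are visited. We
have just counted $\Ot(2^K)$ such pairs.
\end{proof}

Fix a finite family $\mathcal T$ of tree decompositions of $q$ that contains one
decomposition for each possible set of bags. Given $d$, let $P_B$ be the set of
assignments that occur in a table of type $(B|\emptyset)$ and depth at most $d$.
The next proof applies the proof-sequence and reset arguments of \citet{panda25}
to the costs of a single homomorphism. We give it in full.

\begin{lemma}\label{le:cover}
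There is a constant $d$, depending only on $q$, such that the following holds
after every insertion. For each homomorphism $a$ from $q$ to $J$, there is
$T\in\mathcal T$ with $a|_B\in P_B$ for all bags $B$ of $T$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a set obtained by choosing one bag from each
$T\in\mathcal T$. It suffices to prove that $a|_B\in P_B$ for some
$B\in\mathcal B$, with a depth that depends only on $q$ and $\mathcal B$.
Indeed, there are finitely many such sets, and if the lemma failed for $a$, we
could choose a failing bag from each $T$.

\smallskip
\noindent\emph{An identity.}
Introduce a formal basis vector $[X]$ for each non-empty $X\subseteq U$, and put
$[\emptyset]=0$. For $X\subsetneq Y$ and for incomparable $A,B$, write
\[
[Y|X]=[Y]-[X],\qquad [A;B]=[A]+[B]-[A\cup B]-[A\cap B].
\]
Consider the linear program that maximizes $\tau$ subject to $h$ being a
polymatroid, $h(e)\leq 1$ for all edges $e$, and $\tau\leq h(B)$ for all
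$B\in\mathcal B$. It is feasible. Its optimum is at most $w$, because for every
such $h$ some $T$ has $h(B)\leq w$ on all of its bags. Take a rational optimal
solution of the dual program and clear denominators. This gives finite multisets
$\mathcal Z,\mathcal M,\mathcal C,\mathcal P$ with
\begin{equation}\label{eq:id}
\sum_{Z\in\mathcal Z}[Z]+\sum_{(Y|X)\in\mathcal M}[Y|X]
+\sum_{\{A,B\}\in\mathcal C}[A;B]\;=\sum_{(Y|X)\in\mathcal P}[Y|X].
\end{equation}
Here $\mathcal Z$ is a non-empty multiset of members of $\mathcal B$, every term
of $\mathcal P$ is $(e|\emptyset)$ for an edge $e$, and
$|\mathcal P|\leq w|\mathcal Z|$.

\smallskip
\noindent\emph{An invariant.}
We rewrite these multisets while giving each term of $\mathcal P$ a non-negative
integer \emph{price}. A term $(Y|X)$ of price $p$ is \emph{backed} by a table of
type $(Y'|X')$ if $X'\subseteq X$, $X\cup Y'=Y$, and the table contains
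$(a|_{Y'},p)$. In particular, a \emph{plain} term $(W|\emptyset)$ can only be
backed by a table of type $(W|\emptyset)$. We maintain \eqref{eq:id} and two
further properties:
\begin{enumerate}
\item[(I1)] At most one term of $\mathcal P$ is \emph{marked}. A marked term is
plain and has price $K+1$. After $i$ steps, every unmarked term is backed by a
table of depth at most $i$.
\item[(I2)] The sum of the prices is less than $(K+1)|\mathcal Z|$.
\end{enumerate}
Initially all terms are unmarked, have price $m$, and are backed by input
tables. Property (I2) holds because
$m|\mathcal P|\leq wm|\mathcal Z|<(K+1)|\mathcal Z|$.

\smallskip
\noindent\emph{A step.}
By (I2), $\mathcal Z\neq\emptyset$. Apply to \eqref{eq:id} the linear map that
sends every basis vector to $1$. The left side becomes at least $|\mathcal Z|$,
and the right side becomes the number of plain terms in $\mathcal P$. So there
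is a plain term $(W|\emptyset)\in\mathcal P$. Choose the marked term if there is
one, and otherwise any plain term. Let $p$ be its price. If $\mathcal P$ has no
term $(Y|W)$, then $[W]$ has a positive coefficient on the right of
\eqref{eq:id}, and hence on the left. Therefore one of the following cases
applies.

\begin{enumerate}
\item $W\in\mathcal Z$. If the chosen term is unmarked, then $a|_W$ occurs in a
table of type $(W|\emptyset)$, and we \emph{stop}. If it is marked, remove it,
and remove one copy of $W$ from $\mathcal Z$. Both sides of (I2) decrease by
$K+1$.

\item $\mathcal P$ has a term $(Y|W)$, of price $p'$. Replace both terms by
$(Y|\emptyset)$. If $p+p'\leq K$, both terms were unmarked, and the join of
their tables backs the new term at price $p+p'$. Otherwise, mark the new term
and give it the price $K+1\leq p+p'$.

\item $\mathcal M$ has a term $(W|X)$. Remove it, and replace the chosen term by
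$(X|\emptyset)$, which is omitted if $X=\emptyset$. If the chosen term was
marked, so is the new one. Otherwise, the projection table for $X$ backs the new
term at a price of at most $p$.

\item $\mathcal C$ has a pair $\{W,B\}$. Remove it, and put $X=W\cap B$ and
$Y=W\cup B$.

If the chosen term is unmarked, replace it by $(Y|B)$ and $(X|\emptyset)$,
omitting the latter if $X=\emptyset$. This preserves \eqref{eq:id}, since
$[W]-[W;B]=[Y|B]+[X]$. Split the backing table at $X$. The rank table has type
$(W|X)$ and backs $(Y|B)$ at some price $r\leq p$. The projection table backs
$(X|\emptyset)$ at price $p-r$.

If the chosen term is marked, replace it by the marked term $(Y|\emptyset)$ and
add $(B|X)$ to $\mathcal M$. This preserves \eqref{eq:id}, since
$[B|X]-[W;B]=[Y]-[W]$.
\end{enumerate}
In Cases 2--4 the sum of the prices does not increase, so (I2) is preserved.
Property (I1) is preserved because the marked term, if present, is always the
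chosen one. Every step that does not stop decreases
$|\mathcal P|+|\mathcal M|+2|\mathcal C|$. A further step is always possible, so
the process must stop in Case~1, with $W\in\mathcal B$. The number of steps, and
hence the depth of the last table, is bounded by the initial value of this
quantity, which depends only on $q$ and $\mathcal B$.
\end{proof}

Now let $x,y\in U$. Write $\equiv_J$ for the equivalence relation on the
constants of $J$ generated by the pairs $(a(x),a(y))$, where $a$ ranges over the
homomorphisms from $q$ to $J$.

\begin{lemma}\label{le:conn}
There is a procedure with total running time $\Ot(M^w)$ that outputs pairs of
constants so that, after every insertion, the pairs output so far generate
$\equiv_J$. It also reports whether $q$ has a homomorphism to $J$.
\end{lemma}

\begin{proof}
Maintain the sets $P_B$ for the constant $d$ of Lemma~\ref{le:cover}. For
$T\in\mathcal T$, let $\mathcal H_T$ be the set of homomorphisms $a$ from $q$ to
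$J$ with $a|_B\in P_B$ for all bags $B$ of $T$. By Lemma~\ref{le:cover}, every
homomorphism lies in some $\mathcal H_T$. For nodes $u,v$ of $T$, write $B_u$
for the bag of $u$ and $B_{uv}$ for $B_u\cap B_v$. Call $(u,b)$ \emph{live} if
$b=a|_{B_u}$ for some $a\in\mathcal H_T$.

\smallskip
\noindent\emph{Maintaining the live pairs.}
We use the semijoin reduction of \citet{yan} in incremental form; compare
\citet{crown}. When $b$ first enters $P_{B_u}$, create the following ground Horn
clauses, where $v$ and $v'$ range over the neighbours of $u$:
\begin{align*}
\mathit{ok}(u,b)&\leftarrow\textstyle\bigwedge\{\,b(\pi)\mid
  \pi\text{ an atom of $q$ with all its variables in }B_u\,\},\\
\mathit{sup}(u,v,b|_{B_{uv}})&\leftarrow\mathit{ok}(u,b)\wedge
  \textstyle\bigwedge_{v'\neq v}\mathit{sup}(v',u,b|_{B_{uv'}}),\\
\mathit{live}(u,b)&\leftarrow\mathit{ok}(u,b)\wedge
  \textstyle\bigwedge_{v'}\mathit{sup}(v',u,b|_{B_{uv'}}).
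\end{align*}
The facts of $J$ are true. By induction on subtrees, $\mathit{sup}(u,v,s)$ is
derivable iff $s$ extends to a consistent choice of $\mathit{ok}$ assignments
for all nodes on $u$'s side of the edge $uv$. Every atom lies in a bag, so
$\mathit{live}(u,b)$ is derivable iff $(u,b)$ is live. There are $\Ot(M^w)$
clauses, each of constant size, and neither clauses nor facts are ever removed.
Each clause counts its underived premises, and each premise lists the clauses
waiting for it. Forward chaining then takes total time $\Ot(M^w)$. The query has
a homomorphism iff some pair is live.

\smallskip
\noindent\emph{A graph for $\equiv_J$.}
In each $T$, fix a path $u_0,\dots,u_\ell$ with $x\in B_{u_0}$ and
$y\in B_{u_\ell}$. We maintain an undirected graph whose vertices are the
constants of $J$ and auxiliary vertices, which are separate for each $T$. When
$(u_i,b)$ becomes live, we add it as an auxiliary vertex and connect it to
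\begin{itemize}
\item the auxiliary vertex $(\{u_i,v\},b|_{B_{u_iv}})$, for each neighbour $v$
of $u_i$ on the path;
\item the constant $b(x)$ if $i=0$, and the constant $b(y)$ if $i=\ell$.
\end{itemize}
We claim that two constants are connected iff they are related by $\equiv_J$.

The restrictions of any $a\in\mathcal H_T$ form a path from $a(x)$ to $a(y)$.
So related constants are connected.

For the converse, suppose that $a,a'\in\mathcal H_T$ agree on $B_{uv}$ for an
edge $uv$ of the chosen path. Use $a$ on the side of this edge that contains
$u_0$, and $a'$ on the other side. The two sides share only the variables in
$B_{uv}$, so the result is a member of $\mathcal H_T$. Therefore
\[
a(x)\equiv_J a'(y)\equiv_J a'(x).
\]
The conclusion $a(x)\equiv_J a'(x)$ also holds if $a$ and $a'$ agree on a bag
$B_{u_i}$. For $\ell>0$ this follows from what we have just shown, and for
$\ell=0$ we have $a(x)=a'(x)$. We may thus label each auxiliary vertex with the
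$\equiv_J$-class of $a(x)$, for any $a\in\mathcal H_T$ that extends its
assignment. Label each constant with its own class. Every graph edge lies on the
path of some $a\in\mathcal H_T$, and $a(x)\equiv_J a(y)$, so its two ends have
the same label. This proves the claim.

The graph has $\Ot(M^w)$ edges and only grows. Maintain its components by
union--find, storing one constant with each component that contains any. When
two such components are united, output their stored constants.
\end{proof}

\Main*

\begin{proof}
Each fact or similar pair contributes $O(1)$ facts to $D^*$. By
Proposition~\ref{pr:exp}, it therefore suffices to treat EGDs, and it suffices
to do so online. Let $I$ be the instance received so far and $\sim^*$ its
closure, which can only grow with $I$. Let $\alpha$ be the maximal arity. Assume
first that a bound $N\geq 2$ on the number of facts is known.

We maintain an equivalence relation $\sim$, initially the identity. Each class
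has a list of its members and a representative, and each constant has a list of
the facts of $I$ that contain it. The \emph{canonical copy} of a fact replaces
its constants by their current representatives. For each EGD, we run the
procedure of Lemma~\ref{le:conn} on a common instance $J$, with
\[
M=\lceil N(1+\alpha\log_2(\alpha N))\rceil .
\]
All output pairs are put in a queue.

When a fact arrives, we insert its canonical copy into $J$ and then process the
queue until it is empty. A pair within one class is discarded. For any other
pair, we move the members of the smaller class into the larger one, which keeps
its representative. We then insert into $J$ the new canonical copy of every fact
of $I$ that contains a moved constant. Nothing is deleted from $J$.

\smallskip
\noindent\emph{Running time.}
Whenever a constant moves, the size of its class at least doubles. It thus moves
at most $\log_2(\alpha N)$ times, and each fact is copied at most
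$1+\alpha\log_2(\alpha N)$ times. So $J$ receives at most $M$ facts. By
Lemma~\ref{le:conn}, the total time is $\Ot(M^w)=\Ot(N^w)$.

\smallskip
\noindent\emph{Soundness.}
We show that ${\sim}\subseteq{\sim^*}$ is invariant. Every fact of $J$, outdated
or not, arises from a fact of $I$ by replacing constants with $\sim$-equivalent
ones. Given the invariant, sending each constant to its $\sim^*$-class is
therefore a homomorphism from $J$ to $I/{\sim^*}$. This quotient satisfies the
EGDs, so ${\equiv_J}\subseteq{\sim^*}$ for each of them. Hence every queued pair
belongs to $\sim^*$.

\smallskip
\noindent\emph{Completeness.}
When the queue is empty, ${\equiv_J}\subseteq{\sim}$ for each EGD. Moreover, $J$
contains the current canonical copies of all facts of $I$, and these form an
isomorphic copy of $I/{\sim}$. A homomorphism from a body into this copy sends
the head variables to equivalent, and hence equal, representatives. So
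$I/{\sim}$ satisfies the EGDs, and ${\sim}={\sim^*}$.

If no bound is known, start with $N=2$. Whenever the bound is exceeded, double
it and rerun the algorithm on the facts received so far. The running times form
a geometric series.
\end{proof}

\section{Remaining Proofs for Section 4}

\Ivm*

\begin{proof}
Maintain the live pairs as in Lemma~\ref{le:conn}, doubling $M$ when necessary.
Root each $T\in\mathcal T$, and index the live assignments of each node by their
restriction to the variables shared with its parent. A live assignment has a
compatible live assignment at every child. A top-down traversal therefore
enumerates $\mathcal H_T$ with polylogarithmic delay. Membership in
$\mathcal H_T$ takes a constant number of lookups.

To enumerate a union $\mathcal H\cup\mathcal H'$ without repetitions, we use the
method of \citet{ds}. Run through $\mathcal H$, and whenever its current element
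belongs to $\mathcal H'$, output the next element of $\mathcal H'$ instead. At
the end, output the rest of $\mathcal H'$. Applying this a constant number of
times enumerates $\bigcup_T\mathcal H_T$.
\end{proof}

\Tasks*

\begin{proof}
\textbf{Existence.}
The state $S_0=\cl(D,\Gamma_h)$ is a candidate solution, satisfies the hard
rules, and is contained in every solution. A violation of an inequality-free
constraint persists in larger states. Hence, as observed by \citet{lacep}, a
solution exists iff $S_0$ satisfies $\Delta$. We compute $S_0$ by
Theorem~\ref{th:main}, and test each expanded constraint on $D^*/{\sim_{S_0}}$
by Lemma~\ref{le:conn}.

\smallskip
\noindent\textbf{Recognition.}
Reject the given state $S$ if it is not admissible. Test the constraints as
above. Test the hard rules by checking that the closure of $D^*/{\sim_S}$ under
their expansions is trivial. Suppose that these tests succeed. Since matches
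persist, $S$ is a candidate solution iff it is reached by exhaustively adding
those proposed pairs that belong to $S$. In a state contained in $S$, the hard
rules propose only such pairs.

To restrict a soft rule $\rho$ in the same way, introduce a new constant for
each class of $\sim_S$. For each atom $\pi$ of the body of $\rho^*$ that
contains a head variable, create a new relation as follows. Take each fact of
$D^*$ over the relation of $\pi$ whose constants at the positions of the head
variables lie in a single class of $\sim_S$, and append the constant of that
class. Let the corresponding atom of $q^\circ_\rho$ use this new relation.

In a quotient by any ${\sim}\subseteq{\sim_S}$, the homomorphisms from
$q^\circ_\rho$ then correspond to those homomorphisms from the body of $\rho^*$
that send both head variables into one class of $\sim_S$. Replace the body of
each soft $\rho^*$ by $q^\circ_\rho$, keep the expanded hard rules, and apply
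Theorem~\ref{th:main} to the enlarged instance, which has size $O(N)$. Accept
iff the resulting closure agrees with $\sim_S$ on the constants of $D^*$.
\end{proof}

For the widths of keys we use two consequences of submodularity:
\begin{equation}\label{eq:sub}
h(Z\cup\{v\})\leq h(Z)+h(v),\qquad
h(Z\cup\{v\})\leq h(Z)+h(\{u,v\})-h(u)\quad\text{if }u\in Z.
\end{equation}
When proving upper bounds we may ignore variables that occur in only one atom,
since that atom can be attached to a decomposition as a leaf bag. The following
bound is known \citep{ayz,panda17}.

\begin{lemma}\label{le:cycle}
A cycle of length $\ell\geq 3$ has submodular width at most $2-1/j$, where
$j=\lceil\ell/2\rceil$.
\end{lemma}

\begin{proof}
If $h(v)\leq 1-1/j$ for some variable $v$, take as bags the edges of the path
obtained by deleting $v$, each together with $v$. Otherwise, cut the cycle into
two paths with at most $j$ edges each, and take their variable sets as bags. By
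\eqref{eq:sub}, each has value at most $1+(j-1)/j$.
\end{proof}

\Keys*

\begin{proof}
Link rules have width $1$, so only the key matters for the width. Its expanded
body is
\[
R(t,x,\bar o,c_1,\dots,c_k)\wedge R(t',y,\bar o,d_1,\dots,d_k)\wedge
\bigwedge_{i=1}^k\bigl(\Val(c_i,z_i)\wedge\Val(d_i,z_i)\bigr).
\]

\noindent\textbf{Upper bounds:}
We ignore $t,x,t',y$, treat $\bar o$ as one variable $o$, and write unions by
juxtaposition. Put $X=oc_1\cdots c_k$ and $Y=od_1\cdots d_k$, omitting $o$ if
$g=0$.

The body is acyclic if $k=0$ or $(g,k)=(0,1)$. It is a cycle of length $4$ if
$g\geq1$ and $k=1$, and a cycle of length $6$ if $(g,k)=(0,2)$, so
Lemma~\ref{le:cycle} applies. For every $k$, the central bag $XY$ with the
leaves $c_iz_id_i$ gives width at most $2$, since each bag is covered by two
edges.

It remains to treat $g\geq 1$ and $k=2$. Scale $h$ so that all edges have value
at most $5$. We need a decomposition whose bags have value at most $9$. All
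decompositions below are paths, given as sequences of bags, and their values are
bounded using \eqref{eq:sub}. Call a variable \emph{small} if its value is at
most $4$, and \emph{large} otherwise.

If $d_1$ and $c_2$ are small, take $(c_1z_1d_1,\ Xd_1,\ Yc_2,\ c_2z_2d_2)$. Each
bag is an edge together with a small variable. The case in which $c_1$ and $d_2$
are small is symmetric. Otherwise, both $\{d_1,c_2\}$ and $\{c_1,d_2\}$ contain
a large variable. Up to exchanging the indices, or the letters $c$ and $d$, two
cases remain.

\smallskip
\noindent\emph{Case 1: $c_1$ and $d_1$ are large.}
Then $h(Xz_1)\leq 6$ and $h(Yz_1)\leq 6$. If $h(d_2)\leq 3$, take
$(c_2z_2d_2,\ Xz_1d_2,\ Yz_1)$, whose values are at most $8$, $9$ and $6$. The
case $h(c_2)\leq 3$ is symmetric. If both values exceed $3$, take
$(Xz_1z_2,\ Yz_1z_2)$, whose values are at most $8$.

\smallskip
\noindent\emph{Case 2: $c_1,c_2$ are large and $d_1,d_2$ are small.}
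If $h(o)\geq 1$, then $h(XY)\leq h(X)+h(Y)-h(o)\leq 9$, and we take
$(c_1z_1d_1,\ XY,\ c_2z_2d_2)$. So let $h(o)<1$, and assume by symmetry that
$h(z_1)\leq h(z_2)$. We have $h(Xz_1z_2)\leq 7$. If $z_1$ is large, so is $z_2$,
and the single bag $Xz_1z_2d_1d_2$ has value at most $9$. If $z_1$ is small,
take $(Xz_1z_2,\ oz_1z_2d_2,\ Yz_1)$. Only the middle bag needs checking. If
$h(z_1)\leq 3$, its value is at most $h(o)+h(z_1)+h(z_2d_2)\leq 9$. Otherwise
$h(z_2)>3$, and its value is at most $h(Xz_1z_2d_2)\leq 7+2$.

\medskip
\noindent\textbf{Lower bounds:}
We use clique embeddings in the sense of \citet{fkz}. The first two below are
the standard ones for cycles \citep{lvw}. Assign to each variable $u$ a set
$\psi(u)\subseteq\{1,\dots,r\}$, written as a string of digits. Unlisted
variables receive the empty set.
\begin{center}
\begin{tabular}{lccclll}
\toprule
 & $r$ & $s$ & $o_1$ & $c_1,z_1,d_1$ & $c_2,z_2,d_2$ & $c_3,z_3,d_3$\\
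\midrule
$g\geq1,\ k=1$ & 3 & 2 & 1 & 2, 3, 3 & & \\
$g=0,\ k=2$ & 5 & 3 & & 12, 12, 15 & 23, 34, 45 & \\
$g\geq1,\ k=2$ & 9 & 5 & 9 & 1234, 125, 567 & 1234, 348, 678 & \\
$k\geq3$ & 6 & 3 & & 12, 14, 45 & 23, 25, 56 & 13, 36, 46\\
\bottomrule
\end{tabular}
\end{center}
For a set of variables or an atom $Z$, let $\psi(Z)$ be the union of the sets of
its variables. The non-empty sets of the atoms are, row by row,
\begin{align*}
&12,\ 13,\ 23,\ 3;\\
&123,\ 145,\ 12,\ 125,\ 234,\ 345;\\
&12349,\ 56789,\ 12345,\ 12567,\ 12348,\ 34678;\\
&123,\ 456,\ 124,\ 145,\ 235,\ 256,\ 136,\ 346.
\end{align*}
Three properties can be read off in each row:
\begin{enumerate}
\item[(a)] $|\psi(\pi)|\leq s$ for each atom $\pi$, with equality for some atom.
\item[(b)] Any two indices lie together in $\psi(\pi)$ for some atom $\pi$.
\item[(c)] For each index $j$, the set $U_j=\{u\mid j\in\psi(u)\}$ is connected,
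where two variables are adjacent if they share an atom.
\end{enumerate}

\noindent\emph{Width.}
The function $h(Z)=|\psi(Z)|/s$ is a polymatroid, and by (a) it is at most $1$
on edges. In any tree decomposition, the nodes whose bags meet $U_j$ form a
subtree by (c). These subtrees intersect pairwise by (b), so they have a common
node. Its bag has value $r/s=e$. Together with the upper bounds, this proves the
table in the theorem.

\smallskip
\noindent\emph{Reduction.}
Let $G$ be a graph with $n$ vertices. A \emph{partial clique} on
$Q\subseteq\{1,\dots,r\}$ is a map $f$ from $Q$ to the vertices that sends
distinct indices to adjacent vertices. Write $u^f$ for the constant
$(u,f|_{\psi(u)})$, and let $\mathit{left}$ and $\mathit{right}$ be two further
objects. For each atom $\pi$ of the expanded key and each partial clique $f$ on
$\psi(\pi)$, the database $D_G$ has one fact with a fresh tid $t$:
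\begin{itemize}
\item $R(t,\mathit{left},o_1^f,\dots,o_g^f,c_1^f,\dots,c_k^f)$ if $\pi$ is the
first $R$-atom;
\item $R(t,\mathit{right},o_1^f,\dots,o_g^f,d_1^f,\dots,d_k^f)$ if $\pi$ is the
second $R$-atom;
\item $L(t,u^f,z_i^f)$ if $\pi=\Val(u,z_i)$.
\end{itemize}
By (a), $D_G$ can be built in time $O(n^s)$.

As in \eqref{eq:sets}, the link rules give each mutable cell of $R$ a set that
consists of its own name and the values listed for that name in $L$. The key can
merge only $\mathit{left}$ and $\mathit{right}$. It does so iff some left fact
and some right fact agree on $\bar o$ and have intersecting sets at all $k$
mutable positions. Their names carry different tags, so the common values come
from $L$.

The merge therefore happens iff we can choose a partial clique for each atom so
that any two atoms sharing a variable $u$ agree on $\psi(u)$. By (c), all
partial cliques in such a choice that are defined on an index $j$ give it the
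same vertex. By (b), the resulting $r$ vertices form a clique. Conversely, the
restrictions of an $r$-clique provide such a choice. This proves the first
point.

\smallskip
\noindent\emph{Monotone circuits.}
Let $D$ be the database of the complete graph on $n$ vertices, so that
$N=\Theta(n^s)$. Every $D_G$ can be viewed as a subset of $D$, and the presence
of each fact is a conjunction of at most $\binom{s}{2}$ edge variables of $G$. A
monotone circuit of size $C$ as in the second point thus yields a monotone
circuit of size $C+O(n^s)$ for detecting $r$-cliques. \citet{ab} proved that,
for every fixed $r\geq3$, monotone circuits with gates of fan-in two that detect
$r$-cliques in $n$-vertex graphs have size $\Omega(n^r/\log^r n)$. Since $r>s$,
we obtain $C=\Omega(N^{e}/\log^r N)$.
\end{proof}

\begin{remark}
For a fixed instance $J$, the clauses in the proof of Lemma~\ref{le:conn} have
no cyclic dependencies. They form a monotone circuit of size $\Ot(M^w)$ that
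tests $q$ on every subinstance of $J$. The lower bound therefore applies to the
way our algorithm evaluates rule bodies. The closure algorithm as a whole is a
RAM program, and we do not claim that it yields a monotone circuit of this size.
\end{remark}

\end{document}
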